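\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Determinism in Multi-Agent Markov Decision Processes With a Satisfiability Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what it costs to meet $N$ agent-specific bounds on time average cost with a deterministic stationary policy, which agents can execute without communication or common randomness. Let $\tau$ be the mixing time of the multi-agent Markov decision process (MMDP) and $K$ the number of joint actions. We first prove a counterpart of Spencer's discrepancy theorem. If no policy spends more than a fraction $\theta$ of its time in one state, and $\alpha=\tau\theta$, then any attainable bounds are met by a deterministic stationary policy up to a slack of order $\sqrt{\alpha\log(1+\alpha N)}$, times a factor at most $\sqrt{1+\log\tau}$. A slack of $22\alpha\sqrt N$ always suffices, and we prove a lower bound that matches apart from the factor in $\tau$. We then drop the condition on $\theta$. Whenever some deterministic stationary policy meets the bounds, we find one that meets them up to $\epsilon$. For fixed $\tau$ this takes time $K^{O(\epsilon^{-2}\log(1/\epsilon)\log N)}$ times a fixed polynomial in the size of the MMDP. Under the Gap Exponential Time Hypothesis the exponent is optimal up to the factor $\log(1/\epsilon)$, which is not needed for discounted costs.
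\end{abstract}

\section{Introduction}
This paper concerns $N$ agents who jointly control a Markov chain, each wanting its own time average cost to lie below its own bound. Keval and Borkar \cite{KB} posed the problem of finding a deterministic stationary joint policy that meets all the bounds. If the policy may be randomised and correlated, this is a linear program. Once it must be deterministic, two difficulties appear, and both grow with $N$. We describe them below, along with what we prove about each. Costs lie in $[0,1]$, $S$ is the state space, $K$ is the number of joint actions and $\tau$ is the mixing time.

\subsection{Coordination}
To follow a correlated policy, the agents must share a coin at every step. To follow a deterministic stationary policy, each needs only a look-up table. By how much must the bounds be relaxed in exchange?

If a single decision governs a constant fraction of the time, a constant slack may be needed. Suppose then that each state has stationary probability at most $\theta$ under every policy, so that one decision moves a cost by $O(\alpha)$, where $\alpha=\tau\theta$. The classical theory gives a slack of $O(\alpha N)$. Theorems \ref{thm:upper} and \ref{thm:lower} show that the correct order is
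$$\min\Big\{1,\ \sqrt{\alpha\log(1+\alpha N)}\Big\}.$$
This holds up to constants when $\tau$ or $\alpha N$ is bounded, and up to a factor $O(\sqrt{\log\tau})$ in general. For a rapidly mixing chain whose states have comparable probabilities, the slack is of order $\sqrt N/|S|$ for $N\le|S|$, and it tends to zero as long as $\log N=o(|S|)$.

\subsection{Scalability}
When some states are visited often, a satisfying policy has to be found among $K^{|S|}$ tables. The scheme of \cite{KB} minimises a weighted sum of the costs, but a satisfying table need not minimise any such sum. For example, take one state and three joint actions with cost vectors $(0,1)$, $(1,0)$ and $(0.6,0.6)$, and let both bounds be $0.6$.

Theorem \ref{thm:alg} solves the problem to any accuracy $\epsilon$ under the two assumptions of \cite{KB}. Its running time is a fixed polynomial times
$$(2K)^{O(\tau^4\epsilon^{-2}\log(2\tau/\epsilon)\log 2N)}.$$
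The number of states does not enter the exponent, and the number of bounds enters only through its logarithm. Theorem \ref{thm:hard} shows that an exponent of order $\epsilon^{-2}\log N$ is necessary, under a standard complexity hypothesis.

\section{Overview of Classical Results on Deterministic Policies}
Earlier work asks either when randomisation can be removed or how to compute without it. The closest results are the following.
\begin{itemize}
\item \textbf{Few randomisations} \cite{Ross,Altman}: With $N$ constraints, a stationary policy need only randomise at $N$ states. Fixing those states arbitrarily gives the slack $O(\alpha N)$ mentioned above.
\item \textbf{Splitting} \cite{FR}: The occupation measure of a randomised stationary policy is a mixture of those of deterministic ones. The bounds then hold on average over the mixture, but need not hold for any of its members.
\item \textbf{Atomless models} \cite{DWW,FP}: In atomless discounted or uniformly absorbing models, deterministic policies attain every cost vector exactly. Theorem \ref{thm:upper} is a quantitative counterpart for atoms of size $\theta$.
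\item \textbf{Exact computation} \cite{Feinberg,DD,DKQR}: Deciding whether a deterministic stationary policy meets given bounds is NP-hard already for two costs. The problem is usually handled by mixed integer programming.
\item \textbf{Approximation schemes} \cite{Khonji,McM1,McM2}: Khonji treats one constraint over a finite horizon, under a locality condition on the transitions. McMahan treats general transitions and a constant number of constraints, with deterministic policies that carry an auxiliary memory. These results do not cover stationary policies with a growing number of bounds.
\end{itemize}

\section{Overview of Rounding and Sampling Methods}
We now describe the methods from which our proofs borrow.

\subsection{Discrepancy Minimisation}
Spencer \cite{Spencer} proved that any $n\le N$ vectors in $[-1,1]^N$ can be signed so that their sum has sup norm $O(\sqrt{n\log(2N/n)})$. Our barrier function, and the device of holding the largest coordinates fixed, come from the proofs of this theorem in \cite{PV,BLV}. The theorem itself does not apply here, because average costs are not linear in the policy.

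\subsection{Exchangeable Pairs}
Chatterjee \cite{Chatterjee} derived concentration inequalities for dependent variables from an exchangeable pair and an antisymmetric function. We use this method in Theorem \ref{thm:round}.

\subsection{Sparse Strategies and their Limits}
Sampling replaces a mixed strategy by one with logarithmic support \cite{LMM,BBP}. We use this to treat agents who randomise independently. Quasi-polynomial lower bounds are often proved by cutting a formula into blocks of square-root size \cite{AIM}, and our reduction begins in the same way.

\section{Problem Statement}
The agents are the vertices of a connected communication graph, and all of them observe a state in a finite set $S$. Agent $i\in[N]$ has a finite action set $A^i$, possibly a singleton. Put $A=\prod_iA^i$ and $K=|A|$. The transition probabilities are $p(s'|s,a)$ and the costs are $c^i:S\times A\to[0,1]$. In \cite{KB} the cost $c^i$ depends on the state and on agent $i$'s action only. Our upper bounds do not need this restriction, and our lower bounds respect it.

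A stationary policy $\pi$ gives a law $\pi(\cdot|s)$ on $A$ for each $s$. Write $P_\pi$ for its transition matrix, $g(\pi)\in[0,1]^N$ for its vector of time average costs, and $R(\pi)$ for the set of states at which it randomises. The letter $\sigma$ is reserved for deterministic stationary policies $S\to A$. Given bounds $\beta^i$, we seek $\sigma$ with
\begin{equation}\label{eq:sat}
g^i(\sigma)\le\beta^i+\epsilon\qquad\forall i\in[N].
\end{equation}
\textbf{Assumption 1}: $P_\pi$ is irreducible for every stationary $\pi$.\\
\textbf{Assumption 2}: Some $\sigma^*$ satisfies \eqref{eq:sat} with $\epsilon=0$.

\medskip
Assumption 1 holds throughout, and Assumption 2 only where stated. Let $\bar P_\pi=(I+P_\pi)/2$. We fix an integer $\tau\ge1$ such that
\begin{equation}\label{eq:mix}
\|\bar P_\pi^{\tau}(s,\cdot)-\bar P_\pi^{\tau}(s',\cdot)\|_{TV}\le\tfrac12\qquad\forall \pi,s,s'.
\end{equation}
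Such a $\tau$ exists by Assumption 1 and compactness. Logarithms are natural unless marked otherwise.

\section{Preliminaries}
This section collects three tools that are used throughout.

\subsection{Occupation Measures}
Let $d_\pi$ be the stationary distribution of $P_\pi$ and $\mu_\pi(s,a)=d_\pi(s)\pi(a|s)$, so that $g^i(\pi)=\mu_\pi\cdot c^i$. For a vector $\mu$ on $S\times A$ put $\mu(s)=\sum_a\mu(s,a)$. Call $\mu$ \emph{balanced} if $\mu(s')=\sum_{s,a}\mu(s,a)p(s'|s,a)$ for all $s'$.

The map $\pi\mapsto\mu_\pi$ is a bijection onto the polytope $\mathcal M$ of balanced probability vectors. Every limit point of the expected state-action frequencies of a history-dependent policy also lies in $\mathcal M$. Hence bounds that can be met at all can be met by a stationary randomised policy. See \cite{Altman}, Chapter 4.

\subsection{The Poisson Equation}
\begin{lemma}\label{lem:poisson}
Let $c:S\times A\to[0,1]$ and let $\pi$ be stationary. There is $\Delta_\pi:S\times A\to\mathbb R$ such that:
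\begin{enumerate}
\item[(a)] $\sum_a\pi(a|s)\Delta_\pi(s,a)=0$ and $|\Delta_\pi(s,a)-\Delta_\pi(s,a')|\le2\tau$ for all $s,a,a'$.
\item[(b)] $\delta\cdot c=\delta\cdot\Delta_\pi$ for every balanced $\delta$ of total mass zero. In particular, $(\mu_{\pi'}-\mu_\pi)\cdot c=\mu_{\pi'}\cdot\Delta_\pi$.
\item[(c)] $\sum_{s,a}\mu_\pi(s,a)\Delta_\pi(s,a)^2\le\min\{2\tau,\ \tau^2d_\pi(R(\pi))\}$.
\end{enumerate}
Moreover, if $\pi$ and $\pi'$ agree outside $B\subseteq S$, then
\begin{equation}\label{eq:perturb}
|(\mu_{\pi'}-\mu_\pi)\cdot c|\le2\tau\min\{d_\pi(B),d_{\pi'}(B)\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar c=\mu_\pi\cdot c$, $c_\pi(s)=\sum_a\pi(a|s)c(s,a)$ and $h=\frac12\sum_{t\ge0}\bar P_\pi^t(c_\pi-\bar c)$. The $t$-th term of the sum has $d_\pi$-mean zero and oscillation at most $2^{-\lfloor t/\tau\rfloor}$. So the series converges, $(I-P_\pi)h=c_\pi-\bar c$, and after adding a constant $|h|\le\tau/2$. Put
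$$\Delta_\pi(s,a)=c(s,a)-\bar c+\sum_{s'}p(s'|s,a)h(s')-h(s).$$
Parts (a) and (b) are immediate. They give the bound $2\tau d_{\pi'}(B)$ in \eqref{eq:perturb}, and the other bound follows by symmetry.

For (c), take expectations under $\mu_\pi$. By (a), then Jensen's inequality and stationarity,
$$\E\Delta_\pi^2+\E h^2=\E(\Delta_\pi+h)^2=\E\Big(c-\bar c+\sum_{s'}p(s'|s,a)h(s')\Big)^2\le1+\tau+\E h^2.$$
This gives the bound $2\tau$. Given $s$, the variance of $\Delta_\pi$ is at most $\tau^2$, and it vanishes outside $R(\pi)$. This gives the second bound.
\end{proof}
We write $\Delta^i_\pi$ for the function belonging to $c^i$.

\subsection{Splitting by Determinants}
Let $Z_s(\pi)>0$ be the determinant of $I-P_\pi$ with row and column $s$ deleted, and let $Z=\sum_sZ_s$. It is classical that $d_\pi(s)=Z_s(\pi)/Z(\pi)$; see \cite{PT}. The function $Z_s$ does not depend on $\pi(\cdot|s)$ and is affine in each of the other $\pi(\cdot|s')$. Therefore $Z_s(\pi)=\sum_\sigma\pi^\otimes(\sigma)Z_s(\sigma)$, where $\pi^\otimes(\sigma)=\prod_s\pi(\sigma(s)|s)$, and
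$$\nu_\pi(\sigma):=\pi^\otimes(\sigma)Z(\sigma)/Z(\pi)$$
is a probability law on deterministic policies.

\begin{lemma}\label{lem:split}
Let $\sigma\sim\nu_\pi$.
\begin{enumerate}
\item[(a)] $\E\, d_\sigma=d_\pi$.
\item[(b)] Given the values of $\sigma$ on a set $B$, its law is $\nu_{\pi'}$, where $\pi'$ plays those values on $B$ and agrees with $\pi$ elsewhere.
\item[(c)] Draw $X\sim d_\sigma$ and then $a'\sim\pi(\cdot|X)$. Let $\sigma'$ be $\sigma$ with its action at $X$ replaced by $a'$. Then $(X,\sigma,\sigma')$ and $(X,\sigma',\sigma)$ have the same law.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\nu_\pi(\sigma)d_\sigma(s)=\pi^\otimes(\sigma)Z_s(\sigma)/Z(\pi)$. Summing over $\sigma$ gives (a). Multiplying by $\pi(a'|s)$ gives an expression symmetric in $\sigma(s)$ and $a'$, which proves (c). Part (b) follows from the form of $\nu_\pi$.
\end{proof}
The probability that $\sigma(s)=a$ is $\pi(a|s)Z(\pi')/Z(\pi)$, with $\pi'$ as in (b) for $B=\{s\}$. Thus $\nu_\pi$ can be sampled one state at a time, in expected polynomial time.

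\section{Intuition behind the Proposed Approach}
Rounding the policy at one state changes both the frequency and the value of the decisions at all other states. We therefore work in $\mathcal M$, where costs are linear, and measure the remaining randomness by the conditional entropy of the action given the state. This entropy is concave. In the metric defined by its curvature, the squared length of a cost gradient is at most the variance in Lemma \ref{lem:poisson}(c). We add a concave function of the entropy to a barrier for the cost errors. The sum has a direction of negative curvature at every randomised policy, so its minimiser is deterministic.

For the algorithm, note that $\sigma^*$ has at most $1/\theta$ states of probability above $\theta$. We guess its actions at such states and leave the rest to a linear program. A dual solution tells us where to guess, which keeps $|S|$ out of the exponential term. The program returns a policy that randomises only at states that are rare \emph{under that policy}. Rounding could funnel the chain into these states, so we need a second rounding theorem, which shows that this is unlikely.

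\section{The Price of Determinism}
In this section we fix a stationary policy $\pi$ and $\theta>0$ such that
\begin{equation}\label{eq:light}
d_\sigma(s)\le\theta\quad\text{for all deterministic $\sigma$ and all }s\in R(\pi).
\end{equation}
This holds, for example, if no transition probability exceeds $\theta$. Put $\alpha=\tau\theta$.

\subsection{Definitions}
Let $\mathcal F$ be the set of $\mu\in\mathcal M$ whose support lies in that of $\mu_\pi$. By Lemma \ref{lem:split}(a), $\mu(s)\le\theta$ for $\mu\in\mathcal F$ and $s\in R(\pi)$. For $\mu\in\mathcal F$, let $n_s$ be the number of actions with $\mu(s,a)>0$, and put
$$m(\mu)=\sum_s(n_s-1),\qquad H(\mu)=\sum_{s,a}\mu(s,a)\log\frac{\mu(s)}{\mu(s,a)}.$$
The policy of $\mu$ is deterministic exactly when $m(\mu)=0$. Let $y(\mu)\in\mathbb R^{2N}$ list the numbers $\pm(\mu-\mu_\pi)\cdot c^i$.

\subsection{Technical Results on Entropy and Curvature}
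\begin{lemma}\label{lem:curv}
Let $\mu\in\mathcal F$ have $m=m(\mu)\ge1$, and put $x=\theta m$. Then $0<H(\mu)\le\log(1+x)$. There is an $m$-dimensional inner product space $T$ of vectors $\delta$ on $S\times A$ such that:
\begin{enumerate}
\item[(a)] $\mu+t\delta\in\mathcal F$ for small $|t|$, and $\frac{d^2}{dt^2}H(\mu+t\delta)\big|_{t=0}=-\|\delta\|^2$.
\item[(b)] Each functional $\delta\mapsto\delta\cdot c^i$ has squared norm at most $3\alpha m/(x+1/\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Positivity of $H$ is clear, and by Jensen's inequality
$$H(\mu)\le\sum_s\mu(s)\log n_s\le\log\Big(1+\sum_s\mu(s)(n_s-1)\Big)\le\log(1+x).$$

Let $\pi'$ be the policy of $\mu$. The vectors $u$ supported on the support of $\mu$, with $\sum_au(s,a)=0$ for every $s$, form a space of dimension $m$. For each such $u$, irreducibility gives a unique row vector $e$ on $S$ with total mass zero and $e(I-P_{\pi'})=\sum_{s,a}u(s,a)p(\cdot|s,a)$. Put
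$$\delta(s,a)=u(s,a)+e(s)\pi'(a|s),\qquad\|\delta\|^2=\sum_{s,a}\frac{u(s,a)^2}{\mu(s,a)},$$
where sums run over the support of $\mu$. Since $\delta(s)=e(s)$, the linear map $u\mapsto\delta$ is injective. Let $T$ be its image. Each $\delta\in T$ is balanced, has total mass zero and is supported on the support of $\mu$. The second derivative of $H$ is
$$-\sum_{s,a}\frac{\delta(s,a)^2}{\mu(s,a)}+\sum_s\frac{e(s)^2}{\mu(s)}=-\|\delta\|^2,$$
which proves (a).

By Lemma \ref{lem:poisson}(a) and (b), $\delta\cdot c^i=u\cdot\Delta^i_{\pi'}$. Also $d_{\pi'}(R(\pi'))\le\theta m$. By the Cauchy-Schwarz inequality and Lemma \ref{lem:poisson}(c), the squared norm of the functional is at most
$$\min\{2\tau,\tau^2\theta m\}=\alpha m\min\{2/x,\tau\}\le\frac{3\alpha m}{x+1/\tau}.$$
\end{proof}

\begin{lemma}\label{lem:potential}
For real $k\ge2$ and $b>0$, let
$$\omega(x)=\frac{7k\alpha}{b}\cdot\frac{(2\theta/x)^{1/k}}{x+1/\tau}.$$
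There is a deterministic $\sigma$ with
$$\|g(\sigma)-g(\pi)\|_\infty\le2b(2N)^{1/k}+\int_0^{\theta m(\mu_\pi)}\frac{\omega(x)}{1+x}\,dx.$$
\end{lemma}
\begin{proof}
Let $G(h)=\int_0^{e^h-1}\omega(x)(1+x)^{-1}dx$. Then $G'(h)=\omega(e^h-1)$ is decreasing, so $G$ is concave. Let $\psi(r)=b^kr^{1-k}/(k-1)$. For $\mu\in\mathcal F$ and $z>\max_jy_j(\mu)$ define
$$\Psi(\mu,z)=z+\sum_{j=1}^{2N}\psi(z-y_j(\mu))+G(H(\mu)).$$
This function is continuous and has compact sublevel sets, so it has a minimiser $(\mu,z)$. Comparing with the point $(\mu_\pi,b(2N)^{1/k})$,
$$\max_jy_j(\mu)<\Psi(\mu,z)\le2b(2N)^{1/k}+G(H(\mu_\pi)).$$
Since $H(\mu_\pi)\le\log(1+\theta m(\mu_\pi))$, it remains to prove that $m(\mu)=0$.

Suppose that $m=m(\mu)\ge1$, and put $x=\theta m$. Let $w_j=(b/(z-y_j(\mu)))^k$. Minimality in $z$ gives $\sum_jw_j=1$. Also
$$\psi''(z-y_j(\mu))=(k/b)\,w_j^{1+1/k}.$$
For $\delta\in T$, write $\dot y_j(\delta)$ for the derivative of $y_j$ along $\delta$. Let $T'\subseteq T$ be the subspace on which $\dot y_j=0$ for the $\lfloor m/2\rfloor$ indices with the largest $w_j$, or for all indices if there are fewer. Then $\dim T'\ge m/2$, and every other index has $w_j\le2/m=2\theta/x$.

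Sum $\sum_jw_j\dot y_j(\delta)^2$ over an orthonormal basis of $T'$. By Bessel's inequality and Lemma \ref{lem:curv}(b), the total is at most $3\alpha m/(x+1/\tau)$. Hence some unit vector $\delta\in T'$ has $\sum_jw_j\dot y_j(\delta)^2\le6\alpha/(x+1/\tau)$. Using $G''\le0$ and Lemma \ref{lem:curv}(a),
$$\frac{d^2}{dt^2}\Psi(\mu+t\delta,z)\Big|_{t=0}\le\frac kb\Big(\frac{2\theta}x\Big)^{1/k}\frac{6\alpha}{x+1/\tau}-G'(H(\mu))=\frac67\,\omega(x)-\omega(e^{H(\mu)}-1).$$
This is negative, because $e^{H(\mu)}-1\le x$ and $\omega$ is decreasing. That contradicts minimality.
\end{proof}

\subsection{The Slack Bound}
\begin{theorem}\label{thm:upper}
Under \eqref{eq:light}, put $\ell=\log(1+\alpha N)$. There is a deterministic stationary policy $\sigma$ with
$$\|g(\sigma)-g(\pi)\|_\infty\le\min\Big\{22\,\alpha\sqrt N,\ \ C\sqrt{\alpha\ell\,\big(1+\min\{\ell,\log\tau\}\big)}\Big\},$$
where $C$ is an absolute constant.
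\end{theorem}
\begin{proof}
If $m(\mu_\pi)>N$, some nonzero $\delta\in T$ has $\delta\cdot c^i=0$ for all $i$. Moving along $\delta$ until a coordinate vanishes lowers $m$ and preserves both $g$ and \eqref{eq:light}. So we may assume $m(\mu_\pi)\le N$.

Apply Lemma \ref{lem:potential} with $k=2$ and $b=4\alpha$. Then $\omega(x)\le\frac72\tau\sqrt{2\theta/x}$, and the error is at most
$$8\sqrt2\,\alpha\sqrt N+7\sqrt2\,\alpha\sqrt N\le22\,\alpha\sqrt N.$$
If $\alpha N\le1$, then $\alpha N\le\ell/\log2$, and this implies the second bound.

If $\alpha N>1$, take $k=\max\{2,\log(4\alpha N)\}\le3\ell$. Splitting the integral at $1/\tau$ gives
$$\int_0^\infty\frac{x^{-1/k}\,dx}{(x+1/\tau)(1+x)}\le\tau^{1/k}J,\qquad J:=2+\min\{k,\log(1+\tau)\}.$$
The error is therefore at most $2b(2N)^{1/k}+7k\alpha(2\alpha)^{1/k}J/b$. With the best choice of $b$ this equals
$$2\sqrt{14\,k\alpha J\,(4\alpha N)^{1/k}}\le2\sqrt{14e\,k\alpha J},$$
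which is the second bound. Take the better of the two policies.
\end{proof}

\section{Algorithm}
We no longer assume \eqref{eq:light}. The input is an MMDP with rational data, the bounds $\beta^i$, the integer $\tau$ and a tolerance $\epsilon\in(0,1)$. Put
\begin{equation}\label{eq:param}
L=\tau\lceil\log_2(8\tau/\epsilon)\rceil,\qquad\Gamma=\lceil256\,\tau^3L\,\epsilon^{-2}\log(2N)\rceil,\qquad\theta=1/\Gamma.
\end{equation}
Algorithm \ref{alg} has three parts:
\begin{itemize}
\item \textbf{Relaxation}: With the actions on a set $B$ already guessed, a linear program looks for a randomised policy that meets the bounds and visits every other state rarely.
\item \textbf{Rounding}: If there is such a policy $\pi$, we sample from $\nu_\pi$.
\item \textbf{Branching}: Otherwise the dual program ranks the remaining states, and we guess the actions on an initial segment of the ranking.
\end{itemize}

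\begin{algorithm}[ht]
\caption{Search for a satisfying deterministic stationary policy}\label{alg}
Call \textsc{Search} with $B=\emptyset$. If the call returns, report that Assumption 2 fails.\\[3pt]
\textsc{Search}$(B,\sigma_B)$, where $\sigma_B:B\to A$:
\begin{enumerate}
\item Let $\mathcal P$ be the set of $\mu\in\mathcal M$ with $\mu\cdot c^i\le\beta^i$ for all $i$, and $\mu(s,a)=0$ for $s\in B$, $a\ne\sigma_B(s)$. If $\mathcal P$ is empty, return.
\item If some $\mu_\pi\in\mathcal P$ has $\mu_\pi(s)\le\theta$ for all $s\notin B$, draw $\sigma\sim\nu_\pi$ repeatedly until \eqref{eq:sat} holds. Output $\sigma$ and halt.
\item Otherwise find a probability vector $v$ on $S\setminus B$ with $\sum_sv(s)\mu(s)>\theta$ for all $\mu\in\mathcal P$. List $S\setminus B$ as $s_1,s_2,\dots$ in decreasing order of $v$.
\item For each $j\ge1$ with $|B|+j\le\min\{\Gamma,|S|\}$, call \textsc{Search} on every extension of $\sigma_B$ to $B\cup\{s_1,\dots,s_j\}$. Then return.
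\end{enumerate}
\end{algorithm}

\begin{remark}
Step 3 is reached only if $\min_{\mu\in\mathcal P}\max_{s\notin B}\mu(s)>\theta$. An optimal dual solution of this linear program supplies $v$.
\end{remark}

\section{Correctness of the Algorithm}
We first show that Step 2 succeeds quickly, and then that it is reached. The parameters are those of \eqref{eq:param}.

\subsection{Technical Results on Rounding}
The next lemma says that rare states tend to stay rare after rounding, even as seen from the rounded chain.

\begin{lemma}\label{lem:collision}
Suppose that $d_\pi(s)\le\theta$ on $R=R(\pi)$. Let $\sigma\sim\nu_\pi$ and $X\sim d_\sigma$. For every $u>0$,
$$\E\min\{1,\ u\,d_\sigma(X)\,\mathbb I(X\in R)\}\le\frac{\epsilon}{8\tau}+2u\tau L\theta.$$
\end{lemma}
\begin{proof}
Let $\Lambda$ be an independent Binomial$(L,\frac12)$ variable. Run the chain under $\sigma$ for $\Lambda$ steps from a fixed state, and let $Y$ be its final state. Given $\sigma$, the law of $Y$ is a row of $\bar P_\sigma^L$. By \eqref{eq:mix}, it is within $2^{-L/\tau}\le\epsilon/(8\tau)$ of $d_\sigma$ in total variation. So it suffices to prove that $\E[d_\sigma(Y)\mathbb I(Y\in R)]\le2\tau L\theta$.

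Condition on $\Lambda$ and on the states and actions of this run. Let $B$ be the set of states at which an action was taken, so $|B|\le\Lambda$. The likelihood of the run is the same for all $\sigma$ that agree with the recorded actions on $B$, and is zero for the others. By Lemma \ref{lem:split}(b), the conditional law of $\sigma$ is $\nu_{\pi'}$, where $\pi'$ differs from $\pi$ only on $B\cap R$. By Lemma \ref{lem:split}(a), the conditional mean of $d_\sigma(Y)$ is $d_{\pi'}(Y)$.

Apply \eqref{eq:perturb} with the indicator of the state $Y$ as the cost. If $Y\in R$,
$$d_{\pi'}(Y)\le d_\pi(Y)+2\tau d_\pi(B\cap R)\le\theta(1+2\tau\Lambda).$$
The right side has mean $\theta(1+\tau L)\le2\tau L\theta$.
\end{proof}

\subsection{Approximate Satisfiability}
\begin{theorem}\label{thm:round}
If $d_\pi(s)\le\theta$ on $R(\pi)$ and $\sigma\sim\nu_\pi$, then $\E\|g(\sigma)-g(\pi)\|_\infty\le\epsilon/2$.
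\end{theorem}
\begin{proof}
Let $y(\sigma)\in\mathbb R^{2N}$ list the numbers $\pm(g^i(\sigma)-g^i(\pi))$, and let $\Delta(s,a)$ list the corresponding $\pm\Delta^i_\pi(s,a)$. Take $(X,\sigma,\sigma')$ from Lemma \ref{lem:split}(c) and put
$$F=\Delta(X,\sigma(X))-\Delta(X,\sigma'(X)).$$
By Lemma \ref{lem:poisson}, $\|F\|_\infty\le2\tau$ and $\E[F\,|\,\sigma]=y(\sigma)$. By \eqref{eq:perturb},
$$\|y(\sigma)-y(\sigma')\|_\infty\le2\tau d_\sigma(X)\,\mathbb I(X\in R(\pi)).$$

For $\lambda>0$, let $w(\sigma)$ be the probability vector proportional to $(e^{\lambda y_j(\sigma)})_j$. It satisfies
$$\max_jy_j(\sigma)\le w(\sigma)\cdot y(\sigma)+\frac{\log2N}{\lambda},\qquad\|w(\sigma)-w(\sigma')\|_1\le\min\{2,\lambda\|y(\sigma)-y(\sigma')\|_\infty\}.$$
The first inequality holds because the entropy of $w$ is at most $\log 2N$. The second holds because the derivative of $w$ in a direction $\xi$ has $\ell_1$ norm $\lambda\sum_jw_j|\xi_j-w\cdot\xi|\le\lambda\|\xi\|_\infty$.

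Exchanging $\sigma$ and $\sigma'$ changes the sign of $F$. Hence
$$\E[w(\sigma)\cdot y(\sigma)]=\tfrac12\E[(w(\sigma)-w(\sigma'))\cdot F]\le2\tau\,\E\min\{1,\lambda\tau d_\sigma(X)\mathbb I(X\in R(\pi))\}.$$
Lemma \ref{lem:collision} now gives
$$\E\|g(\sigma)-g(\pi)\|_\infty\le\frac{\log2N}{\lambda}+\frac\epsilon4+4\lambda\tau^3L\theta.$$
With the best $\lambda$, the right side is $\epsilon/4+4\sqrt{\tau^3L\theta\log2N}\le\epsilon/2$.
\end{proof}

\subsection{Termination}
\begin{theorem}\label{thm:alg}
Algorithm \ref{alg} either outputs a deterministic stationary policy satisfying \eqref{eq:sat} or correctly reports that Assumption 2 fails. Its expected running time is $(2K)^\Gamma$ times a fixed polynomial in the input length, where $\Gamma=O(\tau^4\epsilon^{-2}\log(2\tau/\epsilon)\log2N)$.
\end{theorem}
\begin{proof}
The policy $\pi$ in Step 2 is deterministic on $B$, so Theorem \ref{thm:round} applies. By Markov's inequality, each draw succeeds with probability at least $1/2$. A draw is checked by solving a linear system.

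A call with $|B|=n$ is determined by an ordered partition of the integer $n$ and by $n$ joint actions. So there are at most $\sum_{n\le\Gamma}(2K)^n\le2(2K)^\Gamma$ calls.

Now let $\sigma^*$ be as in Assumption 2. Say that a call is \emph{good} if $\sigma_B$ agrees with $\sigma^*$ and $d_{\sigma^*}(B)\ge\theta|B|$. The first call is good. In a good call $\mu_{\sigma^*}\in\mathcal P$, so the call does not return at Step 1. Suppose that it reaches Step 3. Put $B_j=\{s_1,\dots,s_j\}$, and take $v$ to be zero beyond the end of the list. Summation by parts gives
$$0<\sum_jv(s_j)\big(d_{\sigma^*}(s_j)-\theta\big)=\sum_j\big(v(s_j)-v(s_{j+1})\big)\big(d_{\sigma^*}(B_j)-j\theta\big).$$
Thus $d_{\sigma^*}(B_j)>j\theta$ for some $j$. For this $j$ we have $1\ge d_{\sigma^*}(B\cup B_j)>\theta(|B|+j)$, so Step 4 includes a good call with a larger set. Since $B$ cannot grow forever, the algorithm halts at Step 2 of some call.
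\end{proof}

\begin{remark}\label{rem:restart}
Suppose that $p(\cdot|s,a)=\eta\rho+(1-\eta)p'(\cdot|s,a)$ for a fixed law $\rho$. Average costs under $p$ are then normalised discounted costs under $p'$, with discount factor $1-\eta$ and initial law $\rho$. We may take $\tau=\lceil2/\eta\rceil$. In Lemma \ref{lem:collision}, start the run from $\rho$, use $p'$, and let $\mathbb P(\Lambda=t)=\eta(1-\eta)^t$. Then $Y$ has law exactly $d_\sigma$, and $\E\Lambda\le\tau/2$. So $L=\tau$ suffices and $\Gamma=O(\tau^4\epsilon^{-2}\log2N)$.
\end{remark}

\subsection{Independent Randomisation and Unknown Transitions}
Agents with private coins can also execute a \emph{product} policy, in which each $\pi(\cdot|s)$ is a product of laws on the sets $A^i$.

\begin{corollary}
If a stationary product policy meets the bounds, then one that meets them up to $\epsilon$ can be found in expected time $(2K)^{O(\tau^6\epsilon^{-4}\log(2\tau/\epsilon)\log^22N)}$ times a fixed polynomial.
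\end{corollary}
\begin{proof}
Let $\pi$ be the given policy and $k=\lceil8\tau^2\epsilon^{-2}\log2N\rceil$. At a state $s$, let each agent draw $k$ independent actions from its factor of $\pi(\cdot|s)$. Let $\pi'(\cdot|s)$ be the product of the empirical laws.

Group the index tuples in $\mathbb Z_k^N$ into orbits under addition of $(1,\dots,1)$. This writes $\sum_a\pi'(a|s)\Delta^i_\pi(s,a)$ as an average of means of $k$ independent centred variables of range $2\tau$. By convexity of the exponential and Hoeffding's bound \cite{Hoeffding}, it exceeds $\epsilon/2$ with probability at most $e^{-k\epsilon^2/(8\tau^2)}\le1/(2N)$. So at every state some outcome works for all $i$, and Lemma \ref{lem:poisson}(b) gives $g^i(\pi')\le\beta^i+\epsilon/2$.

Now $\pi'$ is a deterministic policy of the MMDP in which agent $i$ picks an element of $(A^i)^k$ and plays a uniformly random entry of it. This MMDP has $K^k$ joint actions and inherits Assumption 1 and \eqref{eq:mix}. Apply Theorem \ref{thm:alg} to it with bounds $\beta^i+\epsilon/2$ and tolerance $\epsilon/2$.
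\end{proof}

\begin{corollary}
Suppose that Assumption 2 holds, $\tau$ is known, $p$ is unknown, and agent $i$ knows $c^i$ and $\beta^i$. With probability at least $1-\zeta$, the agents can learn a deterministic stationary policy satisfying \eqref{eq:sat} from $O(\tau^2\epsilon^{-2}(|S|+\log(K/\zeta)))$ transitions of each state-action pair, within the time bound of Theorem \ref{thm:alg}.
\end{corollary}
\begin{proof}
On the $n$-th visit to a state, the agents play joint action number $n$ modulo $K$ in a fixed list. This needs no messages, and by Assumption 1 every state recurs. Mix each empirical transition law with weight $\epsilon/(16\tau)$ of the uniform law. By Hoeffding's inequality and a union bound over pairs and subsets of $S$, with probability at least $1-\zeta$ every resulting law is within $\epsilon/(8\tau)$ of the true one in total variation.

The estimated model then satisfies Assumption 1. It satisfies \eqref{eq:mix} with $2\tau$, since the distance in question is at most $1/4+\epsilon/4$. By the Poisson equation, every average cost is estimated to within $\epsilon/8$. The costs and bounds are sent along the graph to one agent. That agent runs Algorithm \ref{alg} on the estimated model, with bounds $\beta^i+\epsilon/8$ and tolerance $\epsilon/2$, and sends each agent its table.
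\end{proof}

\section{Optimality of the Bounds}
Both lower bounds use the same MMDP and the same family of sign vectors.

\subsection{Sign Vectors}
Write $|x|$ for the number of nonzero entries of $x$.
\begin{lemma}\label{lem:signs}
For integers $q,b\ge1$ there is a set $\mathcal R\subseteq\{\pm1\}^{qb}$ of size at most $100q2^b$ such that
$$\max_{r\in\mathcal R}r\cdot x\ge\frac{|x|}{22\sqrt q}\qquad\forall x\in\{0,\pm1\}^{qb}.$$
For fixed $q$ it can be listed in time $2^{O(b)}$.
\end{lemma}
\begin{proof}
For $x\in\{0,\pm1\}^q$ and uniform $r\in\{\pm1\}^q$, we have $\E(r\cdot x)^2=|x|$ and $\E(r\cdot x)^4\le3|x|^2$. By the Paley-Zygmund inequality, $(r\cdot x)^2\ge|x|/4$ with probability at least $3/16$.

Draw $100q$ independent vectors $r$. By Hoeffding's inequality, the probability that less than a fraction $3/32$ of them have this property is below $e^{-1.7q}<3^{-q}$. So there is one list for which, for every $x$, the average absolute value of $r\cdot x$ is at least $\frac3{64}\sqrt{|x|}\ge|x|/(22\sqrt q)$.

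Let $\mathcal R$ consist of the vectors $(\pm r,\dots,\pm r)$, with $r$ in the list and $b$ free signs. Sum the last bound over the $b$ blocks, choose the best $r$, and then choose the signs.
\end{proof}

\subsection{A Family of MMDPs}
Fix $n$, $\tau\ge4$, a set $A$ and functions $f^i:[n]\times A\to[-1,1]$. Agent 1 chooses from $A$, and every other agent has a single action. There are \emph{decision states} $j\in[n]$ and \emph{holding states} $(j,a)\in[n]\times A$.

At every step, with probability $\eta=2/\tau$ the chain restarts at a uniform decision state. Otherwise it moves as follows. From a holding state it stays put. From $j$ under action $a$, it goes to $(j,a)$ with probability $1/2$, and to $(j,a')$ for a uniform $a'\in A$ with probability $1/2$. The costs depend only on the state: $c^i$ is $1/2$ at $j$ and $(1+f^i(j,a))/2$ at $(j,a)$.

Assumption 1 holds, and \eqref{eq:mix} holds because $(1-1/\tau)^\tau\le1/2$. Under every policy, state $j$ has probability $\eta/n$ and its holding states together have probability $(1-\eta)/n$. Therefore
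\begin{equation}\label{eq:gadget}
g^i(\sigma)=\beta^i+\frac{1-\eta}{4n}\sum_jf^i(j,\sigma(j)),\qquad\text{where }\beta^i:=\frac12+\frac{1-\eta}{4n|A|}\sum_{j,a}f^i(j,a).
\end{equation}

\subsection{Optimality of the Slack}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $\tau\ge4$ and $\alpha=\tau\theta\le1$. There are an MMDP satisfying \eqref{eq:mix} and a policy $\pi$ satisfying \eqref{eq:light} such that every deterministic stationary $\sigma$ has
$$\max_i\big(g^i(\sigma)-g^i(\pi)\big)\ge c\min\Big\{1,\sqrt{\alpha\log(1+\alpha N)}\Big\}.$$
\end{theorem}
\begin{proof}
Take $A=\{\pm1\}$ and $n=\lceil2/\alpha\rceil\le3/\alpha$, so that $\eta/n\le\theta$. Let $\pi$ be uniform at decision states and deterministic elsewhere. Let $f^i(j,a)=r^i_ja$, with vectors $r^i\in\{0,\pm1\}^n$ chosen below. Then $g^i(\pi)=\beta^i=1/2$. Note that $\alpha\sqrt N\ge\sqrt{\alpha\log(1+\alpha N)}$.

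If $N<200$, let $r^1=-r^2=(1,0,\dots,0)$. By \eqref{eq:gadget}, one of these two agents loses at least $1/(8n)=\Omega(\alpha\sqrt N)$.

Otherwise we choose $q,b$ with $qb\le n$ and $100q2^b\le N$, and let the $r^i$ run through $\mathcal R$, padded with zeros. By \eqref{eq:gadget} and Lemma \ref{lem:signs}, some agent loses at least $b\sqrt q/(176n)$.

If $N\le200n$, take $b=1$ and $q=\lfloor N/200\rfloor$. The loss is $\Omega(\alpha\sqrt N)$.

If $N>200n$, take $b=\min\{n,\lfloor\log_2(N/(100n))\rfloor\}$ and $q=\lfloor n/b\rfloor$. The loss is $\Omega(\sqrt{b/n})$, and $b=\Omega(\min\{n,\log(1+\alpha N)\})$.
\end{proof}

\subsection{Optimality of the Running Time}
We use the Gap Exponential Time Hypothesis \cite{Dinur,MR}, in the bounded-occurrence form given by the standard degree reduction \cite{PY}.

\medskip\noindent
\textbf{Gap-ETH}: There are constants $\gamma,\kappa>0$ and $D$ with the following property. Consider 3-CNF formulas with $M$ clauses in which each variable occurs at most $D$ times. No algorithm, even a randomised one, distinguishes in time $O(2^{\kappa M})$ the satisfiable formulas from those in which every assignment falsifies at least $\gamma M$ clauses.

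\begin{theorem}\label{thm:hard}
Under Gap-ETH there are $c,\epsilon_0>0$ such that the following holds for each fixed $\epsilon\in(0,\epsilon_0]$. No algorithm with running time $K^{c\,\epsilon^{-2}\log N}$ times a polynomial in the input length distinguishes the MMDPs satisfying Assumption 2 from those in which no $\sigma$ satisfies \eqref{eq:sat}. This holds even for $\tau=4$ and transitions of the form in Remark \ref{rem:restart} with $\eta=1/2$.
\end{theorem}
\begin{proof}
Put $c_1=\gamma/(2112D^2)$, $\epsilon_0=c_1/2$ and $q=\lfloor c_1^2/(2\epsilon^2)\rfloor\ge c_1^2/(4\epsilon^2)$. Given a formula with $M$ large, put
$$b=\lceil\sqrt{M/q}\rceil,\qquad n=qb,\qquad t=\lceil M/n\rceil\le\min\{b,2M/n\}.$$
Split the clauses into $n$ blocks of at most $t$ clauses. A \emph{label} of a block is an assignment to its variables that satisfies its clauses. If some block has no label, the formula is unsatisfiable. Otherwise take $|A|=K=2^{3t}$, and at decision state $j$ map $A$ onto the labels of block $j$.

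\emph{The agents.} Form a multigraph on the blocks, with one edge for each variable and each pair of blocks that contain it. Its degrees are at most $3tD$, so greedy colouring splits the edges into at most $6tD$ matchings. Orient the edges, and number those of each matching by distinct elements of $[n]$.

Create one agent $i$ for each matching and each $r\in\mathcal R$. If block $j$ meets edge $e$ of that matching, let $f^i(j,a)$ be $\pm r_e$ times the value in $\{0,1\}$ that label $a$ gives to the variable of $e$. The sign is plus at the tail and minus at the head. If $j$ is unmatched, let $f^i(j,\cdot)=0$. Then
$$\sum_jf^i(j,\sigma(j))=r\cdot x,$$
where $x\in\{0,\pm1\}^n$ is nonzero exactly at those edges of the matching whose two labels disagree on the edge's variable. Take $\tau=4$ and the bounds in \eqref{eq:gadget}.

\emph{Satisfiable formulas.} A satisfying assignment gives labels with $x=0$ for every matching. So Assumption 2 holds.

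\emph{Far from satisfiable formulas.} Fix $\sigma$. At least $\gamma M/D$ variables receive conflicting values, since otherwise the values of the remaining variables would satisfy all but fewer than $\gamma M$ clauses. So some matching has
$$|x|\ge\frac{\gamma M}{6tD^2}\ge\frac{\gamma n}{12D^2}.$$
By Lemma \ref{lem:signs} and \eqref{eq:gadget}, some agent has $g^i(\sigma)-\beta^i\ge|x|/(176n\sqrt q)\ge c_1/\sqrt q>\epsilon$.

\emph{Running time.} The MMDP is built in time $2^{O(\sqrt M)}$. We have $N\le600tDq2^b$, so $\log N\le b$ for large $M$. Also $\log K\le3t$. Hence
$$\epsilon^{-2}\log K\log N\le12\,nt/c_1^2\le24M/c_1^2.$$
For $c<\kappa c_1^2(\log2)/24$, the supposed algorithm would contradict Gap-ETH.
\end{proof}
Together with Remark \ref{rem:restart}, this shows that the optimal exponent for discount factor $1/2$ is $\Theta(\epsilon^{-2}\log N)$.

\section{Conclusions}
We studied MMDPs in which $N$ bounds on time average cost are to be met by a deterministic stationary policy. When every state is rare, we proved that the slack needed is of order $\sqrt{\alpha\log(1+\alpha N)}$, up to a factor $O(\sqrt{\log\tau})$, whatever the numbers of states and actions. Without that condition, we gave an approximation scheme whose exponent is logarithmic in $N$, and we proved that this is optimal under Gap-ETH. The scheme extends to independent randomisation and to unknown transitions.

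Three questions remain. We do not know whether the factor $\sqrt{\log\tau}$ in Theorem \ref{thm:upper} is needed, or what the best power of $\tau$ is in Theorem \ref{thm:alg}. Also, the instances in Theorem \ref{thm:hard} have many agents with a single action. When every agent has at least two actions, $N\le\log_2K$ and our running time for fixed $\tau$ and $\epsilon$ is $K^{O(\log\log K)}$ times a polynomial. It would be interesting to know whether polynomial time is possible in that case.

\begin{thebibliography}{99}
\bibitem{KB} K. P. Keval and V. S. Borkar. Decentralised Q-learning for multi-agent Markov decision processes with a satisfiability criterion. arXiv:2311.12613, 2023.
\bibitem{Ross} K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. \emph{Operations Research}, 37, 1989.
\bibitem{Altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall/CRC, 1999.
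\bibitem{FR} E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. \emph{Mathematics of Operations Research}, 37, 2012.
\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics}, 22, 1951.
\bibitem{FP} E. A. Feinberg and A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. \emph{SIAM Journal on Control and Optimization}, 57, 2019.
\bibitem{Feinberg} E. A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. \emph{Mathematics of Operations Research}, 25, 2000.
\bibitem{DD} D. Dolgov and E. Durfee. Stationary deterministic policies for constrained MDPs with multiple rewards, costs, and discount factors. In \emph{IJCAI}, 2005.
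\bibitem{DKQR} F. Delgrange, J.-P. Katoen, T. Quatmann and M. Randour. Simple strategies in multi-objective MDPs. In \emph{TACAS}, 2020. arXiv:1910.11024.
\bibitem{Khonji} M. Khonji. A fully polynomial time approximation scheme for constrained MDPs and stochastic shortest path under local transitions. arXiv:2204.04780, 2022.
\bibitem{McM1} J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. In \emph{NeurIPS}, 2024. arXiv:2405.14183.
\bibitem{McM2} J. McMahan. Polynomial-time approximability of constrained reinforcement learning. In \emph{ICML}, 2025.
\bibitem{Spencer} J. Spencer. Six standard deviations suffice. \emph{Transactions of the American Mathematical Society}, 289, 1985.
\bibitem{PV} L. Pesenti and A. Vladu. Discrepancy minimization via regularization. In \emph{SODA}, 2023.
\bibitem{BLV} N. Bansal, A. Laddha and S. Vempala. A unified approach to discrepancy minimization. In \emph{APPROX/RANDOM}, 2022.
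\bibitem{Chatterjee} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields}, 138, 2007.
\bibitem{LMM} R. J. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. In \emph{EC}, 2003.
\bibitem{BBP} Y. Babichenko, S. Barman and R. Peretz. Simple approximate equilibria in large games. In \emph{EC}, 2014.
\bibitem{AIM} S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. In \emph{CCC}, 2014.
\bibitem{PT} J. Pitman and W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. \emph{Bernoulli}, 24, 2018. arXiv:1603.09017.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem{Dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
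\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43, 1991.
\end{thebibliography}

\end{document}
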